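# LOWER BOUNDS FOR ACTIVE-SET STRATEGIES IN INTERIOR POINT METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tone's potential reduction method forms its ellipsoid from an unweighted subset of the $n$ constraints of a linear program in $m$ variables. It halves the duality gap $L$ times in $O(\sqrt nL)$ iterations, provided that the subset may grow freely. We limit the subset to $k$ constraints and prove two lower bounds that hold for every selection rule.

The first allows any step lengths that do not increase Tone's potential, and retains his primal step. In exact arithmetic, $\Omega(\sqrt nL\ln Z)$ iterations are needed when $Z=\min\{n/k,\ m/(\sqrt nL)\}$ is large. Hence, for $m/(\sqrt nL)\to\infty$ and $k\ge2m$, the bound $O(\sqrt nL)$ can be kept if and only if $k=\Omega(n)$.

The second concerns any short-step method that moves along Tone's directions and rounds its iterates to $P$ binary places, where $L+5\log_2n\le P=n^{o(1)}$, $L\ge 11$ and $n^\epsilon\le m\le n^{1-\epsilon}$. Such a method needs $n^{1/2+\Omega(1/\ln\ln n)}L$ iterations if $k\le m(\ln n)^{O(1)}$, and $n^{1/2+\Omega(1)}L$ iterations if $k\le m+m/\ln n$.

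**Key words:** Linear programming, interior point method, active set strategy, lower bound.

**Abbreviated title:** Lower bounds for active-set LP algorithms

## 1 Introduction

Interior point methods that form the normal matrix from a part of the constraints go back to Dantzig and Ye [7] and Tone [14]. (See also Kaliski and Ye [9] and Tits, Absil and Woessner [13].) Tone kept the $O(\sqrt nL)$ bound of Ye's potential reduction algorithm [15] by enlarging the active set until the potential falls by a constant. His analysis permits the set to grow to all $n$ constraints, and he left the choice of other strategies open [14, Remark 6.3].

Bertsimas and Luo [5] proved that $\Omega(\sqrt nL)$ iterations are necessary for several potential reduction algorithms with all constraints. Avron and Boutsidis [2] determined up to constants, for $k\ge2m$, how well $k$ unweighted columns can approximate one matrix from below. Arjevani and Shamir [1] gave oracle lower bounds for subsampled Newton methods on finite sums. None of these results excludes that a good sequence of small active sets and step lengths keeps the $O(\sqrt nL)$ bound.

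The purpose of this paper is to exclude it. The selection rule may know the whole problem and plan the whole run. We prove two results.

1. In Tone's method with fixed parameters and exact arithmetic, no rule with $k=o(n)$ keeps the bound when $m/(\sqrt nL)\to\infty$.
2. For short-step methods with iterates rounded to $n^{o(1)}$ places and $n^\epsilon\le m\le n^{1-\epsilon}$, the loss exceeds every power of $\ln n$ if $k\le m(\ln n)^{O(1)}$. It is a power of $n$ if a basis receives at most $m/\ln n$ rank-one modifications, which is the setting of [14, Section 7].

Throughout, $L$ counts halvings of the gap. It is not the data length of our examples.

Several ingredients have earlier sources. Repeated constraints were used for lower bounds by Deza, Nematollahi and Terlaky [8], polygons by Powell [12], and interleaved polygons on a parabola by Bach et al. [3] for a simplex-type method. That long gradient steps amplify errors, which many short steps must repair, is known from Richardson's iteration [16] and was developed by Kelner et al. [10]. The integral (5.4) is familiar from the theory of entire functions [6].

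Section 2 defines the methods. Section 3 proves the first bound. Section 4 constructs an oscillating central path that forces many long steps. Section 5 shows that long steps must be rare when the iterates are rounded. Section 6 combines these facts into the second bound.

## 2 Problem and Active-Set Methods

We consider the pair

$$\langle P\rangle\ \ \min\{c^Tx:Ax=b,\ x\ge0\},\qquad \langle D\rangle\ \ \max\{b^Ty:s=c-A^Ty\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and both problems have interior points. Our examples are instances of $\langle D\rangle$, written as minimization problems. Scaling a constraint does not affect the methods, so we do not normalize the columns.

Let $e$ be the vector of ones and $S=\mathrm{diag}(s)$. Put

$$g(y,\mu)=-b/\mu+AS^{-1}e,\qquad \Gamma_\beta=A_\beta S_\beta^{-2}A_\beta^T,\qquad H=AS^{-2}A^T.$$

The *center* $y(\mu)$, with slack $s(\mu)$, is the zero of $g(\cdot,\mu)$. A set $\beta$ is *admissible* if $|\beta|\le k$ and $A_\beta$ has rank $m$. An *active-set step* is

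$$d=-\eta\,\Gamma_\beta^{-1}g(y,\mu),\qquad \beta\text{ admissible},\quad\eta\in R.\tag{2.1}$$

For a direction $v$ at $y$, let $\hat v=-S^{-1}A^Tv$ be the vector of relative slack changes. Let $r_j=s_j/s_j(\mu)-1$. Since $b/\mu=AS(\mu)^{-1}e$, we have $v^Tg=\hat v^Tr$. Thus (2.1) gives

$$\hat v_\beta^T\hat d_\beta=-\eta\,\hat v^Tr\qquad\text{for all }v.\tag{2.2}$$

Differentiating $g(y(\mu),\mu)=0$ shows that $y'=dy(\mu)/d\ln\mu$ satisfies

$$\hat v^T\widehat{y'}=\hat v^Te\qquad\text{for all }v.\tag{2.3}$$

Define $\mathrm{dist}(y,\tilde y)=\|\ln s-\ln\tilde s\|_2$. Taking $v=y'$ in (2.3) gives

$$\mathrm{dist}(y(\mu),y(\tilde\mu))\le\sqrt n\,|\ln(\mu/\tilde\mu)|.$$

Let $\omega(x)=x-\ln(1+x)$. The barrier function $-b^Ty/\mu-\sum\ln s_j$ exceeds its minimum by $E=\sum_j\omega(r_j)$. A constant bound on any one of $E$ and $\mathrm{dist}(y,y(\mu))$ gives a constant bound on the other and on $\|r\|$.

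Fix $\nu>1$ and $0<\alpha<1$, and put $\rho=n+\nu\sqrt n$. For an upper bound $\bar z$ on the optimal value, Tone's potential is

$$\phi_D=\rho\ln(\bar z-b^Ty)-\sum_j\ln s_j.$$

Its gradient is $g(y,\mu)$ with $\mu=(\bar z-b^Ty)/\rho$. Let $p=S_\beta^{-1}A_\beta^T\Gamma_\beta^{-1}g$, extended by zeros outside $\beta$. Then $\|p\|^2=g^T\Gamma_\beta^{-1}g$.

**Algorithm A($k$)**

Start from the central primal-dual pair with gap $\rho$, so that $\mu=1$. In each iteration, choose any admissible $\beta$ and take one of the following steps.

- *Dual step.* Take any step (2.1) that keeps $y$ interior and does not increase $\phi_D$.
- *Primal step,* allowed if $\|p\|\le\alpha$. Put $x=\mu S^{-1}(e-p)$ and $\bar z=c^Tx$.

Stop when $\mu\le2^{-L}$.

This includes Tone's Algorithm A, from the same starting point, whenever its active sets have at most $k$ elements. We impose no ordering by slacks, no exact line search and no minimum decrease, and we do not count inner iterations.

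A *phase* consists of the consecutive iterates with the same $\bar z$. Implied constants may depend on $\alpha$, $\nu$ and the radius $R$ below. We write $\asymp$ for equality up to such constants.

**Lemma 1** *Suppose that $\langle D\rangle$ is the product of a program with $n'\le n/2$ constraints and a program with zero objective, where $n'$ is sufficiently large. There is $R=R(\alpha,\nu)$ such that every iterate of a phase with initial parameter $\mu^\circ$ satisfies*

$$\mathrm{dist}(y,y(\mu^\circ))\le R,\qquad|\ln(\mu/\mu^\circ)|\le R\sqrt{n'}/n.$$

*Each primal step decreases $\ln\mu$ by $\Theta(1/\sqrt n)$.*

*Proof.* A primal step multiplies $\mu$ by $(n-e^Tp)/\rho$, and $|e^Tp|\le\alpha\sqrt n$. This proves the last claim.

Since $\Gamma_\beta\preceq H$, we have $g^TH^{-1}g\le\alpha^2$ just before a primal step. By the standard estimate for self-concordant functions [11, Section 4.1], this implies $E\le-\alpha-\ln(1-\alpha)$. Hence each phase, including the first, starts within distance $O(1)$ of $y(\mu^\circ)$.

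Now compute $r$ and $E$ with respect to $\mu^\circ$, and mark initial values by $\circ$. Let $Y=e^Tr=b^T(y(\mu^\circ)-y)/\mu^\circ$. The $r_j$ of the part with zero objective sum to zero. Therefore $Y^\circ=O(\sqrt{n'})$, and $E\ge n'\omega(Y/n')$ by convexity. Moreover $\mu/\mu^\circ=1+(Y-Y^\circ)/\rho$, and

$$0\ge\phi_D-\phi_D^\circ=E-E^\circ-\rho\,\omega((Y-Y^\circ)/\rho).\tag{2.4}$$

Consequently

$$\psi(Y):=n'\omega(Y/n')-\rho\,\omega((Y-Y^\circ)/\rho)\le E^\circ=O(1).$$

For $|Y|\le4|Y^\circ|$ we have $\psi=O(1)$. For larger $|Y|$ we have $|Y-Y^\circ|/\rho\le5|Y|/(8n')$. Then $\psi'$ has the sign of $Y$, and $|\psi'|\ge|Y|/(6n')$ as long as $|Y|\le n'/2$. It follows that $Y=O(\sqrt{n'})$, which bounds $\mu/\mu^\circ$. Finally, (2.4) gives $E=O(1)$. $\square$

## 3 A Lower Bound in Exact Arithmetic

We construct blocks that respond well only to one range of step lengths, whichever active set is chosen. Different blocks will need different ranges.

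Let $n\ge k\ge m$ and $L\ge1$, and suppose that $Z=\min\{n/k,\ m/(\sqrt nL)\}$ is sufficiently large. Put

$$X=\lfloor Z^{1/9}\rfloor,\qquad N=\lfloor n/X^3\rfloor,\qquad D=X^{11}.$$

Note that $LX^{18}\le\sqrt n$. For a parameter $K\in[n/X^9,\ n/X^8]$, put

$$h=\sqrt{D/K},\qquad\theta=D/(hN),\qquad J=\lceil10L/h\rceil.$$

Then $k\le K$, $\theta\le h$ and $hL\le X^{-8}$, so $J=O(h^{-2})$. Define

$$t_j=8N(1+h)^{-j},\qquad F_j=(1+\theta)^{-j},\qquad\lambda_j=F_j-F_{j+1}.$$

The block $\mathcal B(K)$ is

$$\begin{aligned}\text{minimize}\quad&F_{J+1}t+\sum_{j=0}^J\lambda_j\sum_{i=1}^Dw^+_{ji}\\ \text{subject to}\quad&t\ge0\quad(N\text{ copies}),\qquad w^\pm_{ji}\ge0,\\&\sum_{i=1}^D(w^+_{ji}-w^-_{ji})=t-t_j\quad(j=0,\dots,J).\end{aligned}$$

Each equation is used to eliminate one variable. We call the $2D$ inequalities $w^\pm_{ji}\ge0$ with fixed $j$ a *group*. The groups contain $O(DL/h)=O(m/X^7)$ inequalities in total, which is less than $N$.

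An admissible set omits at most one inequality of each group. Otherwise some nonzero direction would change only two omitted slacks, contradicting the rank condition.

At an interior point, put

$$\pi_j=1\Big/\sum_{i,\pm}(w^\pm_{ji})^2,\qquad K(y)=t^2\sum_j\pi_j.$$

Let $v$ be the direction that changes $t$ by $t$ and $w^\pm_{ji}$ by $\pm\pi_jt(w^\pm_{ji})^2$. It preserves the equations. The entries of $\hat v$ are $1$ on the copies of $t\ge0$ and $\pm\pi_jtw^\pm_{ji}$ on the groups. For any direction $d$, summing the products $\hat v_\ell\hat d_\ell$ over the groups gives

$$\sum_{\text{groups}}\hat v_\ell\hat d_\ell=K(y)\,d_t/t,\qquad\text{in particular}\qquad\sum_{\text{groups}}\hat v_\ell^2=K(y).\tag{3.1}$$

**Lemma 2** *Let $2^{-L}\le\mu\le1$ and $\mathrm{dist}(y,y(\mu))=O(1)$. Then:*

*(a) $K(y)\asymp K$.*

*(b) If $\beta$ is admissible and contains $k_t$ copies of $t\ge0$, and $\|\hat d\|=O(1)$, then*

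$$\hat v_\beta^T\hat d_\beta=(k_t+K(y))\,d_t/t+O(\sqrt{K/D}).$$

*(c) On the central path, $d\ln t(\mu)/d\ln\mu=1+O(1/X)$.*

*Proof.* (a) It suffices to treat $y=y(\mu)$. The optimality conditions give multipliers $0<f_j<\lambda_j$ with

$$w^+_{ji}=\frac\mu{\lambda_j-f_j},\qquad w^-_{ji}=\frac\mu{f_j},\qquad\frac{N\mu}t=F_{J+1}+\sum_jf_j.$$

If $t_j<t$, the equation of group $j$ gives $\lambda_j-f_j\le D\mu/(t-t_j)$. If $t_j>t$, it gives $f_j\le D\mu/(t_j-t)$.

Put $F(t)=F_{J+1}+\sum_{t_j<t}\lambda_j$, and call $j$ *near* if $|t-t_j|\le ht$. There are $O(1)$ near indices, and they satisfy $\lambda_j\asymp\theta F(t)$. Over the other indices,

$$\sum\frac{t^2}{(t-t_j)^2}=O(h^{-2}+J)=O(h^{-2}).\tag{3.2}$$

By the Cauchy–Schwarz inequality, $\sum t/|t-t_j|=O(h^{-2})$ as well. Therefore

$$|N\mu/t-F(t)|\le O(\theta)F(t)+O(K)\mu/t.$$

Since $\theta$ and $K/N$ are small, $N\mu$ is within a factor $2$ of $tF(t)$. As $t_0=8N$ and $t_J\le2^{-L-3}N$, this implies $t_J\le t\le t_0$. So a near index exists.

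The smaller of $w_{ji}^\pm$ lies in $[\mu/\lambda_j,\ 2\mu/\lambda_j]$, and the larger exceeds it by $|t-t_j|/D$. For near $j$ both are $\asymp t/(N\theta)=ht/D$, and hence $t^2\pi_j\asymp D/h^2=K$. For the other $j$ we have $\pi_j\le D/(t-t_j)^2$. Now (3.2) proves (a).

(b) At the center, each value $w^\pm_{ji}$ occurs $D$ times in its group. Thus $\pi_j(w^\pm_{ji})^2=O(1/D)$ at $y$, and each entry of $\hat v$ in group $j$ has square $O(t^2\pi_j/D)$. At most one entry per group is omitted, so the omitted entries have total norm $O(\sqrt{K/D})$. Apply (3.1).

(c) By (2.3), (3.1) and the Cauchy–Schwarz inequality,

$$(N+K(y))\,\frac{d\ln t}{d\ln\mu}=N+O(\sqrt{KN}).$$

Since $K/N=O(X^{-5})$, the claim follows. $\square$

**Theorem 1** *Fix $\alpha$ and $\nu$. There is a constant $Z_0$ with the following property. If $n\ge k\ge m$, $L\ge1$ and*

$$Z=\min\{n/k,\ m/(\sqrt nL)\}\ge Z_0,$$

*then there is a program with $m$ variables and $n$ constraints on which every run of Algorithm A($k$) takes $\Omega(\sqrt nL\ln Z)$ iterations.*

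*Proof.* Let $\Lambda>1$ be a constant to be chosen below. Put $q=\lfloor\ln X/\ln\Lambda\rfloor$ and $K_l=\Lambda^ln/X^9$. Take the product of $\mathcal B(K_1),\dots,\mathcal B(K_q)$ and a cube with zero objective. The blocks use at most $m/2$ variables and $n'\le2qN\le n/X^2$ constraints. The cube takes the remaining variables, and its facets are repeated to make $n$ constraints in all.

Put $\zeta=1/(X\sqrt n)$. By Lemma 1, $\ln\mu$ varies by $O(\zeta)$ within a phase and falls by $\Theta(1/\sqrt n)$ between phases. So there are $\Omega(\sqrt nL)$ phases that lie between two primal steps and have $\mu\in[2^{-L},1]$ throughout, including the iterate before the phase. We show that each of them has $\Omega(\ln X)$ dual steps.

Fix such a phase and a block $\mathcal B(K)$. Put $\varepsilon=t/t(\mu^\circ)-1$ and $r_t=t/t(\mu)-1$. Lemma 1 gives $\|r\|=O(1)$, $\|\hat d\|=O(1)$ and $|\varepsilon|=O(N^{-1/2})\le1/2$. By Lemma 2(c), $r_t=\varepsilon+O(\zeta)$. Since $\sqrt K=O(N\zeta)$, (3.1) gives

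$$\hat v^Tr=Nr_t+O(\sqrt K)=N(\varepsilon+O(\zeta)).\tag{3.3}$$

When a primal step is taken,

$$|\hat v^Tr|=|v^Tg|\le\|\hat v_\beta\|\,\|p\|\le\sqrt{k+K(y)}=O(\sqrt K),$$

so that $r_t=O(\zeta)$. Applied to the step that ends the phase, this gives $\varepsilon=O(\zeta)$ at the end. Applied to the step that precedes the phase, together with Lemma 2(c), it gives $\varepsilon=\Theta(1/\sqrt n)=\Theta(X\zeta)$ at the beginning.

Consider a dual step. By (2.2), (3.3), Lemma 2 and $1/\sqrt{KD}\le\zeta$,

$$\varepsilon^+=\varepsilon-\frac{\eta N}{K'}(\varepsilon+O(\zeta))+O(\zeta),\qquad K'\asymp K.$$

Hence there are constants $C_1$ and $C_2\ge1$, independent of $\Lambda$, such that $|\varepsilon|\ge C_1\zeta$ implies

$$\Big|\varepsilon^+-\Big(1-\frac{\eta N}{K''}\Big)\varepsilon\Big|\le\frac{|\varepsilon|}4\qquad\text{for some }K''\in[K/C_2,\ C_2K].$$

In that case $|\varepsilon^+|\ge|\varepsilon|/4$, unless

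$$K/(2C_2)\le\eta N\le3C_2K/2.\tag{3.4}$$

Choose $\Lambda=4C_2^2$. The intervals (3.4) of the $q$ blocks are then disjoint. If the phase has fewer than $q$ dual steps, there is a block for which no step satisfies (3.4). In that block, $|\varepsilon|$ must fall from $\Theta(X\zeta)$ to $O(\zeta)$, and it falls by a factor of at most $4$ per step while it is at least $C_1\zeta$. In either case the phase has $\Omega(\ln X)$ steps. $\square$

**Remark 3.1**

The threshold $k=\Omega(n)$ is sharp. For $m<k\le n$, Theorem 3.5 of [2], applied to $H^{-1/2}AS^{-1}$, gives an admissible set with

$$\Gamma_\beta\succeq\gamma_*^2H,\qquad\gamma_*=\frac{\sqrt k-\sqrt m}{\sqrt k+\sqrt n}.\tag{3.5}$$

Take $\alpha=0.4$. If $\|p\|>\alpha$, then by estimate (6.2) of [14] the step with $\|\hat d_\beta\|=\alpha\gamma_*^2/2$ reduces $\phi_D$ by at least $\alpha^2\gamma_*^2/4$. For $k\ge2m$ this is $\Omega(k/n)$. Tone's analysis of the primal step then gives $O((n/k)\sqrt nL)$ iterations on every program. Thus, for $k\ge2m$ and $m/(\sqrt nL)\to\infty$, some rule keeps the bound $O(\sqrt nL)$ if and only if $k=\Omega(n)$.

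## 4 An Oscillating Central Path

We now drop the potential function and the primal step, and let the method choose $\mu$ as well. In exchange, the iterates have finite precision.

A *short-step run* of radius $R$ and precision $P$ is a sequence of interior points $y^\tau\in2^{-P}\mathbb Z^m$ and parameters $\mu_\tau>0$, $\tau=0,\dots,T$, such that:

1. $\mu_0\ge1$, and $T$ is the first index with $\mu_T\le2^{-L}$;
2. $\mathrm{dist}(y^\tau,y(\mu_\tau))\le R$ and $\mathrm{dist}(y^\tau,y^{\tau+1})\le R$;
3. $y^{\tau+1}$ is obtained by rounding $y^\tau+d$, where $d$ is any step (2.1) at $(y^\tau,\mu_\tau)$. Its coefficient is denoted by $\eta_\tau$.

We consider two ways of rounding. *Nearest* rounding takes a closest grid point. *Outward* rounding rounds a coordinate up if it is at least $1/3$, and down otherwise. Any analysis that tolerates arbitrary errors of size $2^{-P}$ must cover outward rounding.

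In Sections 4–6, $R\ge1$ is fixed, $n$ is sufficiently large and $k\ge m$. We put

$$\sigma=\frac{3(k-m)\ln n}m,\qquad U=P(1+\sigma),\qquad\kappa=\frac n{16mU^7},$$

and assume

$$L\ge11,\qquad P\ge L+5\log_2n,\qquad m\ge U^5,\qquad\kappa\ge2.\tag{4.1}$$

The symbols $N,D,h,J,t_j$ receive new values. Let $G=100(2R+1)$, let $B$ be a sufficiently large constant depending on $R$, and put

$$N=\lfloor n/4\rfloor,\qquad D=\lfloor m/4\rfloor,\qquad h=B/\sqrt N,\qquad Q=G/(h^2\sqrt D),$$

$$J=\lfloor L/(5h)\rfloor,\qquad t_j=(1+h)^{-j}.$$

Since $L\le n^{1/5}$, we again have $J=O(h^{-2})$.

Our program is a product of three parts. The first has variables $t,u_0,u_1\in R$ and $w^0,w^1\in R^D$. With $\bar u=u_0+u_1$ and $\delta=u_0-u_1$, it is

$$\begin{aligned}\text{minimize}\quad&N\bar u/4\\ \text{subject to}\quad&t\ge0\quad(N\text{ copies}),\\&u_{j\bmod2}\ge2t_jt-t_j^2\quad(j=0,\dots,J),\\&w^a\ge0,\quad e^Tw^a\le V_a:=\bar u+(-1)^aQ\delta\quad(a=0,1).\end{aligned}$$

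Thus $u_0$ and $u_1$ lie above two interleaved polygons tangent to a parabola. Their difference controls the sizes of two simplices. The optimal value is $0$.

The second part is a box with zero objective and $M=m-2D-4\ge m/3$ variables. It has

$$N_i=\lceil U^7\kappa^{i/M}\rceil\ \text{ copies of each of }\ 3z_i\ge0,\quad2-3z_i\ge0\qquad(i=1,\dots,M).\tag{4.2}$$

The first part has at most $n/2$ constraints and the second at most $n/4$. The third part is the interval $[-1,1]$ with zero objective, whose two constraints are repeated to make $n$ in all.

Let $s_j$ now denote the slack of the $j$-th tangent. At a center, all $D+1$ slacks of simplex $a$ equal $V_a/(D+1)$. We eliminate $w^0,w^1$ and differentiate the barrier function in $t$ and in the directions $(1,1)$ and $(1,-1)$ of $(u_0,u_1)$. This gives

$$\frac Nt=\sum_j\frac{2t_j}{s_j},\qquad\sum_j\frac1{s_j}\le\frac N{2\mu},\tag{4.3}$$

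$$\sum_{j\text{ even}}\frac1{s_j}-\sum_{j\text{ odd}}\frac1{s_j}=\frac{4Q^2(D+1)\delta}{\bar u^2-Q^2\delta^2}.\tag{4.4}$$

**Lemma 3** *If a center satisfies $|t-t_j|\le ht_j/10$ for some $j\le J$, then*

$$(-1)^j\ln(V_0/V_1)\ge G/(50\sqrt D).$$

*Proof.* The two parities are symmetric, so let $j$ be even. It suffices to show $\delta\ge h^2\bar u/100$, since then $\ln(V_0/V_1)\ge2Q\delta/\bar u\ge G/(50\sqrt D)$. Suppose otherwise.

The $j$-th tangent gives $u_0\ge t^2(1-h^2/50)$. Our supposition then gives $u_1\ge t^2(1-h^2/25)$. In particular $\bar u\ge t^2$. For $i\ne j$ we have $|t-t_i|\ge0.8ht$, and hence

$$s_i=u_{i\bmod2}-t^2+(t-t_i)^2\ge(t-t_i)^2/2.$$

As in (3.2), it follows that $\sum_{i\ne j}t(t+t_i)/s_i=O(h^{-2})$. By (4.3), $t^2/s_j\ge N/3-O(h^{-2})$. So the left side of (4.4) is at least $(N/3-O(h^{-2}))/t^2$.

The right side of (4.4) is nonpositive if $\delta\le0$. Otherwise $Q\delta\le\bar u/2$, and the right side is at most $G^2/(h^2t^2)$. Thus $N/3=O(G^2h^{-2})=O(G^2/B^2)N$, which is false for large $B$. $\square$

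**Lemma 4** *Every short-step run on this program satisfies*

$$\sum_{\tau<T}\min\{1,|\eta_\tau|\}^{1/2}+T/D=\Omega(\sqrt nL).$$

*Proof.* We first bound the effect of rounding on the slacks. Take $t=1$, $u_0=u_1=D+1$, $w^a=e$, and the midpoints of the other two parts. This point has all slacks $\bar s_\ell\ge1$ and objective value at most $n^2$. For $\mu>2^{-L}$, therefore,

$$\sum_\ell\frac{\bar s_\ell}{s_\ell(\mu)}\le n+\frac{n^2}\mu\le2^{L+1}n^2.$$

Each constraint has coefficients of total absolute value $O(n)$. So one rounding changes the slacks by a relative amount of norm $O(n^{7/2}2^{L-P})\le1/n$.

It follows that $\|\hat d\|=O(1)$ at every step. Taking $v=d$ in (2.2) gives $\|\hat d_\beta\|^2=O(|\eta|)$. Hence one iteration changes the vector $(\ln s_\ell)_{\ell\in\beta}$ by a vector of norm

$$O(\min\{1,|\eta|\}^{1/2}+1/n).\tag{4.5}$$

Next we follow $t(\mu_\tau)$. By (4.3), $t(\mu)\ge\mu$, so $t(\mu_0)\ge1$. The objective value at $y(\mu_T)$ is at most $n\mu_T$, so $\bar u\le20\cdot2^{-L}<e^{-2L/5}\le t_J^2$ there. On the other hand, $t\ge t_J$ would imply $\bar u\ge t_J^2$ by the last two tangents. Thus $t(\mu_T)<t_J$.

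Consecutive centers are at distance at most $3R$, and $t\ge0$ occurs $N$ times. So $\ln t(\mu_\tau)$ changes by at most $3R/\sqrt N\le h/20$ per step. For $1\le j\le J$, let $\tau_j$ be the first index with $t(\mu_\tau)\le t_j$. These indices are distinct, and Lemma 3 applies at each of them. Between the centers at $\tau_j$ and $\tau_{j+1}$, some $\ln V_a$ therefore changes by at least $G/(50\sqrt D)$.

Suppose that $\tau_{j+1}-\tau_j\le D/2$. An admissible set omits at most one of the $D+1$ constraints of simplex $a$. Hence at least $D/2$ of them belong to every active set used in this interval. Their logarithmic slacks differ by norm at least $G/100$ between the two centers, and so by at least $G/100-2R=1$ between the two iterates. By (4.5) and $D=o(n)$, the interval contributes $\Omega(1)$ to the sum in the lemma.

A longer interval contributes at least $1/2$ to $T/D$. There are $J-1=\Omega(\sqrt nL)$ intervals. $\square$

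## 5 Growth of Rounding Errors

The center of the box (4.2) is not a grid point, so its error can never be removed. We show that long steps increase a weighted mean of the logarithmic errors, however the active set is distributed over the coordinates.

Put $\chi=1$ for nearest rounding and $\chi=0$ for outward rounding.

**Lemma 5** *There is an absolute constant $C_3$ with the following property. If $0<\gamma<1/2$ and*

$$C_3\Big(\chi+\ln(1+\sigma)+\sqrt{\tfrac\sigma{1+\sigma}}+U^{-1/2}\Big)\le\cot\pi\gamma,\tag{5.1}$$

*then every short-step run on the program of Section 4 satisfies*

$$\frac\pi2\cot(\pi\gamma)\sum_{\tau<T}\min\{1,|\eta_\tau|\}^{1/2}\le P+T\kappa^{-\gamma}\Big(\ln2\kappa+\frac1\gamma\Big).$$

*Proof.* **One coordinate.** Put $\varepsilon_i=3z_i-1$. The slacks are $1\pm\varepsilon_i$, and on the grid $2^{-P}\le|\varepsilon_i|<1$. Suppose that $\beta$ contains $k_i^\pm$ copies of the constraint with slack $1\pm\varepsilon_i$, and let $k_i=k_i^++k_i^-\ge1$. Before rounding, the step multiplies $\varepsilon_i$ by $1-a_i$, where

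$$a_i=\frac{2\eta N_i}{k_i^+\frac{1-\varepsilon_i}{1+\varepsilon_i}+k_i^-\frac{1+\varepsilon_i}{1-\varepsilon_i}}.$$

Outward rounding does not decrease the absolute error. Nearest rounding changes the error by at most $1.5\cdot2^{-P}\le1.5|\varepsilon_i^+|$. It also changes it by at most $|a_i\varepsilon_i|$, because the old point is on the grid. We use the first estimate when $|a_i|\ge1/3$ and the second otherwise, and obtain

$$\ln|\varepsilon_i^+/\varepsilon_i|\ge\ell_i-3\chi\min\{1,|a_i|\},\qquad\ell_i=\max\{\ln|1-|a_i||,\ -P\}.\tag{5.2}$$

**A weighted mean.** For $\lambda\in(\kappa^{(i-1)/M},\kappa^{i/M}]$, write $\varepsilon_\lambda,k_\lambda,a_\lambda,\ell_\lambda$ for the quantities with index $i$. Define

$$\Phi=\int_1^\kappa\ln|\varepsilon_\lambda|\,\lambda^{-1-\gamma}\,d\lambda.$$

Then $-P/\gamma\le\Phi\le0$ throughout the run.

Consider a step with $\eta\ne0$. Put

$$x=2|\eta|U^7,\qquad u=x\lambda,\qquad x_\gamma=\min\{1,x\}^\gamma,\qquad\xi=U^{-3}.$$

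The radius condition gives $|\ln(1\pm\varepsilon_i)|\le RU^{-7/2}$, and (4.1) gives $(\ln\kappa)/M\le3U^{-4}$. Therefore

$$e^{-\xi}\le\frac{|a_\lambda|k_\lambda}u\le e^\xi.$$

The other two parts of the program need at least $m-M$ active constraints. Hence $\sum_i(k_i-1)\le k-m$, and so

$$\int_1^\kappa(k_\lambda-1)\frac{d\lambda}\lambda\le\sigma.\tag{5.3}$$

**The ideal increase.** We first replace $\ell_\lambda$ by $\ln|1-u|$. We use the classical formula

$$\int_0^\infty\ln|1-u|\,u^{-1-\gamma}du=\frac\pi\gamma\cot\pi\gamma.\tag{5.4}$$

Let $x\le2$. The integrand of (5.4) is nonpositive on $(0,x)$, so the integral over $(x,\infty)$ is at least the right side of (5.4). For $\lambda\ge\kappa$ we also have $|1-x\lambda|\le2\lambda$. These two facts give

$$\int_1^\kappa\ln|1-x\lambda|\,\lambda^{-1-\gamma}d\lambda\ge x_\gamma\frac\pi\gamma\cot\pi\gamma-\frac{\kappa^{-\gamma}}\gamma\Big(\ln2\kappa+\frac1\gamma\Big).\tag{5.5}$$

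The left side increases for $x\ge2$, so (5.5) holds for all $x>0$.

**The loss.** We now bound from above the integral of $\ln|1-u|-\ell_\lambda$, which we call the loss, against $\lambda^{-1-\gamma}d\lambda$. On $\{u\ge1/4\}$ this measure is at most $2x_\gamma\,d\lambda/\lambda$ and has total mass at most $2x_\gamma/\gamma$. On $\{u<1/4\}$ the integral of $u$ is at most $x_\gamma$. In particular, the last term of the inequality (5.2) integrates to $O(\chi x_\gamma/\gamma)$. There are three cases.

*Case 1: $u<1/4$.* Since $|a_\lambda|\le ue^\xi$, the loss is at most $O(\xi u)$. Its integral is at most $O(\xi x_\gamma)$.

*Case 2: $u\ge1/4$ and $k_\lambda=1$.* If $|\ln u|\ge\sqrt\xi$, then $|1-u|\ge u\sqrt\xi/2$, while $||a_\lambda|-u|\le2\xi u$. So the loss is at most $O(\sqrt\xi)$. The remaining $\lambda$ have measure at most $2\sqrt\xi$ under $d\lambda/\lambda$, and the loss there is at most $P$. The integral is at most $O(x_\gamma\sqrt\xi\,(1/\gamma+P))$.

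*Case 3: $u\ge1/4$ and $k_\lambda\ge2$.* Put $\Delta=|\ln|a_\lambda||$. Then

$$|1-|a_\lambda||\ge\tfrac12\max\{1,|a_\lambda|\}\min\{1,\Delta\},\qquad|1-u|\le2k_\lambda\max\{1,|a_\lambda|\}.$$

Together with $\ell_\lambda\ge-P$, these bound the loss by

$$\ln(6k_\lambda)+\min\{P,\ln_+(1/\Delta)\}\le4\ln k_\lambda+\ln(1+\sigma)+\int_0^P\mathbf 1\Big[\Delta\le\frac{e^{-\varsigma}}{1+\sigma}\Big]d\varsigma.\tag{5.6}$$

We have $\ln k_\lambda\le\ln(1+\sigma)+(k_\lambda-1)/(1+\sigma)$. By (5.3), the first two terms on the right of (5.6) therefore contribute at most

$$O(x_\gamma)\Big(\frac{\ln(1+\sigma)}\gamma+\frac\sigma{1+\sigma}\Big).$$

For the last term, we measure the set $\{k_\lambda\ge2,\ \Delta\le s\}$ under $d\lambda/\lambda$. It is empty if $\sigma=0$. Otherwise, each fixed value of $k_\lambda$ accounts for at most $2(s+\xi)$. By (5.3), the values $k_\lambda>j$ together account for at most $\sigma/j$. Taking $j=\lceil\sqrt{\sigma/(s+\xi)}\,\rceil$ bounds the measure by $3\sqrt{\sigma(s+\xi)}$. So the last term contributes at most

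$$O(x_\gamma)\Big(\sqrt{\tfrac\sigma{1+\sigma}}+P\sqrt{\sigma\xi}\Big).$$

**Summation.** We have $P\sqrt{(1+\sigma)\xi}\le U^{-1/2}$. Hence the three cases and the rounding term together cost at most $O(x_\gamma/\gamma)$ times the bracket in (5.1). For a suitable $C_3$, this is at most half of the first term on the right of (5.5). Since $x_\gamma\ge\min\{1,|\eta|\}^{1/2}$, we obtain

$$\gamma(\Phi^+-\Phi)\ge\frac\pi2\cot(\pi\gamma)\min\{1,|\eta|\}^{1/2}-\kappa^{-\gamma}\Big(\ln2\kappa+\frac1\gamma\Big).$$

This also holds for $\eta=0$. Sum over the run and use $-P/\gamma\le\Phi\le0$. $\square$

## 6 A Lower Bound for Rounded Iterates

Lemma 4 requires many long steps, and Lemma 5 limits their proportion.

**Theorem 2** *Fix $R\ge1$. Let $n$ be sufficiently large, let $k\ge m$, and assume (4.1). There is a program with $m$ variables and $n$ constraints on which every short-step run of radius $R$ and precision $P$ satisfies*

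$$T=\Omega\big(\sqrt nL\,\min\{m,\kappa^\gamma\}\big)$$

*in each of the following cases.*

*(a) The rounding is nearest or outward, and $\gamma=c_1/\ln(2+\sigma)$, where $c_1>0$ is an absolute constant.*

*(b) The rounding is outward, $\gamma<1/2$ is any fixed positive number, and $\sigma\le\sigma_0(\gamma)$, where $\sigma_0(\gamma)>0$. In this case the constants also depend on $\gamma$.*

*Proof.* We apply Lemma 5 with an exponent $\gamma_1>\gamma$.

In case (a), take $\gamma_1=2\gamma$. For small $c_1$ we have $\gamma_1\le1/4$, so $\cot\pi\gamma_1\ge1/(4\gamma_1)$, and (5.1) holds. In case (b), take $\gamma_1=(\gamma+1/2)/2$. Then (5.1) holds for small $\sigma$ and large $n$. In both cases Lemma 5 gives

$$\sum_{\tau<T}\min\{1,|\eta_\tau|\}^{1/2}=O\big(P+T\kappa^{-\gamma_1}(1+\gamma_1\ln2\kappa)\big)=O(P+T\kappa^{-\gamma}).$$

Since $P\le n^{1/5}=o(\sqrt nL)$, Lemma 4 yields $T(\kappa^{-\gamma}+1/D)=\Omega(\sqrt nL)$. $\square$

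**Corollary 1** *Fix $\epsilon>0$ and $R\ge1$. Let $n^\epsilon\le m\le n^{1-\epsilon}$, $L\ge11$ and $L+5\log_2n\le P=n^{o(1)}$. In the worst case, a short-step run of radius $R$ and precision $P$ needs the following numbers of iterations.*

| Size of the active sets | Rounding | Lower bound |
|---|---|---|
| $k\le m\,n^{o(1)}$ | nearest or outward | $\omega(\sqrt nL)$ |
| $k\le m(\ln n)^{O(1)}$ | nearest or outward | $n^{1/2+\Omega(1/\ln\ln n)}L$ |
| $k\le m+m/\ln n$ | nearest or outward | $n^{1/2+\Omega(1)}L$ |
| $k=m+o(m/\ln n)$, with $m\ge n^{1/3}$ | outward | $n^{1-o(1)}L/\sqrt m$ |

*Proof.* In every row $U=n^{o(1)}$. So (4.1) holds and $\kappa=(n/m)\,n^{-o(1)}$. In the four rows, respectively, $\ln(2+\sigma)=o(\ln n)$, $\ln(2+\sigma)=O(\ln\ln n)$, $\sigma\le3$ and $\sigma=o(1)$. In the last row also $m\ge\sqrt{n/m}$. Apply Theorem 2. $\square$

For $m=\lceil n^{1/3}\rceil$, the last row gives $n^{5/6-o(1)}L$ iterations.

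**Remark 6.1**

Theorem 2 covers Algorithm A($k$) with rounded iterates, provided that the rounded dual steps do not increase $\phi_D$. The proof of Lemma 1 uses only this monotonicity, the primal test, and a start within bounded distance of the center. It shows that such a run is a short-step run, in which a primal step has $\eta=0$.

**Remark 6.2**

For $k-m=\lceil m/\ln^2n\rceil$, the set in (3.5) lets preconditioned conjugate gradients approximate a Newton direction with $\sqrt{n/m}\,(\ln n)^{O(1)}$ solves with $\Gamma_\beta$. A short-step method then uses $nL(\ln n)^{O(1)}/\sqrt m$ solves in total. Under the assumptions of the last row of Corollary 1, choosing a new active set and step length after every solve cannot improve this exponent. We do not claim that steps of the form (2.1) alone attain it.

**Remark 6.3**

It matters that the active constraints enter $\Gamma_\beta$ with weight one. By Batson, Spielman and Srivastava [4], $O(m)$ suitably weighted constraints approximate $H$ within any fixed factor greater than one. A short-step method using such a matrix needs only $O(\sqrt nL)$ iterations on every program.

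## 7 Conclusion

The growth of the active set in Tone's algorithm cannot be avoided by a better ordering of the constraints or by better step lengths. When $m/(\sqrt nL)\to\infty$, his iteration bound requires a constant fraction of all constraints. With rounded iterates and the parameter ranges of Corollary 1, a basis and at most $m/\ln n$ rank-one modifications lose a power of $n$ in every short-step method that moves along his directions.

Several questions remain open. Between Theorem 1 and Remark 3.1 there is a gap from $\ln(n/k)$ to $n/k$. The proof of Theorem 2 needs rounding, and we do not know whether its bounds hold in exact arithmetic. Neither theorem covers long-step methods or methods that combine several directions in one step.

## References

[1] Y. Arjevani and O. Shamir, "Oracle complexity of second-order methods for finite-sum problems," arXiv:1611.04982, 2016.

[2] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM Journal on Matrix Analysis and Applications* 34 (2013) 1464–1499.

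[3] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648, 2025.

[4] J. Batson, D.A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing* 41 (2012) 1704–1721.

[5] D. Bertsimas and X. Luo, "On the worst case complexity of potential reduction algorithms for linear programming," *Mathematical Programming* 77 (1997) 321–333.

[6] R.P. Boas, *Entire Functions*, Academic Press, 1954.

[7] G.B. Dantzig and Y. Ye, "A build-up interior method for linear programming: affine scaling form," Technical Report, Department of Operations Research, Stanford University, 1990.

[8] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

[9] J.A. Kaliski and Y. Ye, "A short-cut potential reduction algorithm for linear programming," *Management Science* 39 (1993) 757–776.

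[10] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, "Big-step-little-step: efficient gradient methods for objectives with multiple scales," arXiv:2111.03137, 2021.

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] M.J.D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993) 153–197.

[13] A.L. Tits, P.-A. Absil and W.P. Woessner, "Constraint reduction for linear programs with many inequality constraints," *SIAM Journal on Optimization* 17 (2006) 119–146.

[14] K. Tone, "An active-set strategy in interior point method for linear programming," Report 90-B-4, Saitama University, revised 1991; journal version in *Mathematical Programming* 59 (1993) 345–360. Numbering refers to the report.

[15] Y. Ye, "An $O(n^3L)$ potential reduction algorithm for linear programming," *Mathematical Programming* 50 (1991) 239–258.

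[16] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *Journal of Mathematics and Physics* 32 (1953) 243–255.
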